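# A SHORT PROOF OF KURUC'S EFFICIENCY THEOREM IN EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a probability density on the unit disk that is bounded above and bounded away from $0$, and let $\phi$ be smooth. Kuruc showed how to estimate $\Phi(f)\equiv\int\phi f\,dx$ from $n$ independent lines distributed according to the Radon transform of $f$, without bias and with the least possible variance at a prescribed density $f_0$ of the same class. His estimator averages a weighted projection of the filtered-backprojection kernel over the observations. We give a short, self-contained proof of this theorem for every $n$, which also shows that the estimator is unique. The information inequality and the analysis of tangent spaces are replaced by reading off one coefficient of a polynomial that vanishes identically.

**Key words.** Unbiased estimation, Radon transform, Inverse problems

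**AMS subject classifications.** 62G05, 44A12, 92C55

## 1. Introduction

Emission tomography (ET) seeks information about a tracer density $f$ from the lines along which photons leave the subject. A smooth linear functional $\Phi(f)$ of the density can be estimated without bias by filtered backprojection (FB), but this estimator need not have the smallest variance. The main theorem of Kuruc [7, thm. 4.2] identifies the unbiased estimator that does at a given $f_0$, when $f$ ranges over the densities on the disk that are bounded above and away from $0$. In this paper, we give a simpler proof of that theorem under the same hypotheses.

The argument runs as follows. The difference between two unbiased estimators has mean zero under every mixture of $f_0$ with another density $f$. Apart from a normalizing factor, this mean is a polynomial in the mixing parameter. The vanishing of its linear coefficient says that the difference is orthogonal to the sample average of the likelihood ratio $Rf/Rf_0$. Kuruc's estimator lies in the closed span of these averages, so the Pythagorean theorem finishes the proof.

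### 1.1. Mathematical Model of ET

We use the model of [7]. Let $D\subset\mathbb R^2$ be the open unit disk, and extend functions on $D$ by zero. Let $\mathcal P$ be the set of Borel probability densities $f$ on $D$ with $0<\inf_D f\le\sup_D f<\infty$.

Write $\vec\theta\equiv(\cos\theta,\sin\theta)$ and $\vec\theta^\perp\equiv(-\sin\theta,\cos\theta)$. The lines $l=\{x:x\cdot\vec\theta=s\}$ that meet $D$ are parameterized by $(\theta,s)\in C\equiv[0,\pi)\times(-1,1)$, and we give $C$ the measure $dl\equiv\pi^{-1}ds\,d\theta$. The Radon transform is

$$R\eta(\theta,s)\equiv\int_{\mathbb R}\eta(s\vec\theta+u\vec\theta^\perp)\,du.$$

For $\eta\in L^1(D)$ and bounded Borel $h$, the substitution $x=s\vec\theta+u\vec\theta^\perp$ and Fubini's theorem give

$$\int_C h\,R\eta\,dl=\int_D\eta(x)\left[\pi^{-1}\int_0^\pi h(\theta,x\cdot\vec\theta)\,d\theta\right]dx.\tag{1.1}$$

In particular, $\int_C R\eta\,dl=\int_D\eta\,dx$. Thus, for $f\in\mathcal P$, $Rf$ is a strictly positive probability density on $C$. The data $l_1,\dots,l_n$ are independent with this density, where $n\ge1$ is fixed. We denote expectation and variance by $E_f$ and $\operatorname{Var}_f$.

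### 1.2. Statistical Framework

Fix a real function $\phi$ in the Schwartz space $\mathcal S(\mathbb R^2)$ and put $\Phi(f)\equiv\int_D\phi f\,dx$. This covers every smooth $\phi$ on $\mathbb R^2$, since multiplying by a cutoff equal to $1$ on $D$ does not change $\Phi$.

An estimator is a Borel function $T:C^n\to\mathbb R$. It is *unbiased* if, for every $f\in\mathcal P$, it is integrable and $E_fT=\Phi(f)$. An unbiased estimator is *efficient at* $f_0\in\mathcal P$ if no unbiased estimator has a smaller variance at $f_0$. The competitors need not be linear or symmetric.

### 1.3. Relation to Previous Work

Bickel and Ritov [3] studied the FB estimator in this model. The efficient estimator and the theorem proved here are due to Kuruc [7]. He first minimizes the variance over linear estimators, using the adjoint of $R$. He then matches that minimum by applying the Cramér–Rao inequality to a family of approximately least favorable submodels. This is the usual method of semiparametric theory; see [2], [10, rem. 2.6], and, for a recent account, [12, app. C].

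Our proof combines two classical ideas. The first is that an unbiased estimator has minimum variance if it is uncorrelated with all unbiased estimators of zero, which is due to Lehmann and Scheffé [8] and Rao [9]. Equivalently, the estimator should lie in the closed span of the likelihood ratios of the whole sample, as in the theory of Barankin [1] and Stein [11]; Vos [13, sec. 3] reviews Bahadur's version of it. These criteria leave open which estimators satisfy them in a given model.

The second idea is to treat an expectation under a mixture as a polynomial in the weights. It goes back at least to Halmos [4], and is the standard way to prove completeness of the order statistic for a complete convex family. Completeness in turn makes sample means efficient; see, e.g., [6, ex. 11(a)]. The ET model is not complete, since $\cos2\theta$ has mean zero under every $Rf$. Hoeffding [5] described the symmetric unbiased estimators of zero for incomplete families defined by finitely many moment conditions. We need neither completeness nor such a description, because we use only the linear coefficient of the polynomial.

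We claim no novelty for either idea. Our contribution is the resulting proof of Kuruc's theorem, which we have not found in the literature. None of the results just cited is assumed below.

### 1.4. Outline of Paper

In §2, we introduce the FB kernel and the subspace onto which it is projected. The theorem is proved in §3. In §4, we compare the proof with the earlier one.

## 2. Linear Estimators for ET

For a function $h$ on $C$, the linear estimator generated by $h$ is

$$\bar h\equiv n^{-1}\sum_{i=1}^n h(l_i).$$

We begin with the FB estimator, whose unbiasedness is the classical Radon inversion formula.

DEFINITION 2.1. Let $\tilde\phi(\xi)\equiv\int e^{-2\pi ix\cdot\xi}\phi(x)\,dx$. The FB kernel is

$$F\phi(\theta,s)\equiv\pi\int_{\mathbb R}|\rho|\,\tilde\phi(\rho\vec\theta)\,e^{2\pi i\rho s}\,d\rho.$$

It is real because $\phi$ is real, and bounded because $\tilde\phi$ decays rapidly. By Fubini's theorem, $\rho\mapsto\tilde\phi(\rho\vec\theta)$ is the Fourier transform of $R\phi(\theta,\cdot)$. Hence $F\phi$ is the ramp-filtered Radon transform of [7, def. 3.18].

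PROPOSITION 2.2. *For every $f\in\mathcal P$, $\int_C F\phi\,Rf\,dl=\Phi(f)$.*

*Proof.* Fourier inversion in polar coordinates gives

$$\pi^{-1}\int_0^\pi F\phi(\theta,x\cdot\vec\theta)\,d\theta=\int_0^\pi\!\!\int_{\mathbb R}\tilde\phi(\rho\vec\theta)\,e^{2\pi i\rho\vec\theta\cdot x}\,|\rho|\,d\rho\,d\theta=\phi(x).$$

Insert this in equation 1.1. □

DEFINITION 2.3. Fix $f_0\in\mathcal P$. Let $H\equiv L^2(C,Rf_0\,dl)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $R_{f_0}\eta\equiv R\eta/Rf_0$, and let $V$ be the closure of $R_{f_0}L^2(D)$ in $H$.

The next proposition shows that this definition makes sense and that $V$ is generated by likelihood ratios.

PROPOSITION 2.4. *The operator $R_{f_0}:L^2(D)\to H$ is bounded. The functions $R_{f_0}f$, $f\in\mathcal P$, are bounded, and their closed linear span is $V$.*

*Proof.* The Cauchy–Schwarz inequality on each line gives $(R\eta)^2\le Rf_0\cdot R(\eta^2/f_0)$. Therefore $\|R_{f_0}\eta\|^2\le\int_D\eta^2/f_0\,dx$, and $R_{f_0}$ is bounded. If $f\in\mathcal P$, then $f\le cf_0$ for some constant $c$, so $0\le R_{f_0}f\le c$. Finally, a bounded Borel function $\eta$ equals $(\eta+a)-a$, and for a large constant $a$ both terms are multiples of elements of $\mathcal P$. Thus $\mathcal P$ spans a dense subspace of $L^2(D)$, and the last assertion follows by continuity. □

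## 3. Efficient Estimators for ET

We can now prove Kuruc's theorem, together with an exact formula for the excess variance of any competitor.

THEOREM 3.1. *Let $f_0\in\mathcal P$, $\phi\in\mathcal S(\mathbb R^2)$, and $n\ge1$. Let $\psi$ be the orthogonal projection of $F\phi$ onto $V$. Then $\bar\psi$ is unbiased for $\Phi(f)$ over $\mathcal P$, with*

$$\operatorname{Var}_{f_0}\bar\psi=n^{-1}\left(\|\psi\|^2-[\Phi(f_0)]^2\right),\tag{3.1}$$

*and every unbiased estimator $T$ satisfies*

$$\operatorname{Var}_{f_0}T=\operatorname{Var}_{f_0}\bar\psi+E_{f_0}(T-\bar\psi)^2.\tag{3.2}$$

*Hence $\bar\psi$ is efficient at $f_0$, and any estimator that is efficient at $f_0$ equals $\bar\psi$ almost everywhere.*

*Proof.* Let $f\in\mathcal P$ and $r\equiv R_{f_0}f$. Since $r\in V$, proposition 2.2 gives

$$E_f\bar\psi=\langle\psi,r\rangle=\langle F\phi,r\rangle=\Phi(f).$$

So $\bar\psi$ is unbiased, and equation 3.1 follows from independence.

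Now let $T$ be unbiased and put $U\equiv T-\bar\psi$. We may assume $E_{f_0}U^2<\infty$, since otherwise both sides of equation 3.2 are infinite. For $t>0$, the mixture $f_t\equiv(f_0+tf)/(1+t)$ belongs to $\mathcal P$, and $(1+t)Rf_t=(1+tr)Rf_0$. As $U$ has mean zero throughout $\mathcal P$,

$$0=(1+t)^nE_{f_t}U=E_{f_0}\left[U\prod_{i=1}^n\bigl(1+t\,r(l_i)\bigr)\right].\tag{3.3}$$

The right side is a polynomial in $t$, with finite coefficients because $r$ is bounded. It vanishes for all $t>0$, so its linear coefficient is zero:

$$E_{f_0}[U\bar r]=0.$$

The linear functional $h\mapsto E_{f_0}[U\bar h]$ is continuous on $H$, being bounded by $(E_{f_0}U^2)^{1/2}\|h\|$. We have just shown that it vanishes at every $R_{f_0}f$ with $f\in\mathcal P$. By proposition 2.4 it vanishes on $V$, and in particular at $\psi$. Thus $E_{f_0}[U\bar\psi]=0=E_{f_0}U$, which gives equation 3.2. □

REMARK 3.2. Taking $T=\overline{F\phi}$ in equation 3.2 shows that the variance of the FB estimator at $f_0$ exceeds the minimum by $n^{-1}\|F\phi-\psi\|^2$. The FB estimator is therefore efficient at $f_0$ exactly when $F\phi\in V$.

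REMARK 3.3. The proof of theorem 3.1 makes no further use of the geometry of lines. Let $\mathcal G$ be any convex set of probability densities, let $g_0\in\mathcal G$, and suppose that each $g\in\mathcal G$ is at most a constant multiple of $g_0$. Given $h\in L^2(g_0)$, let $\psi$ be its projection onto the closed span of the ratios $g/g_0$. With $g$ in place of $Rf$ and $h$ in place of $F\phi$, the same proof shows that $\bar\psi$ is efficient at $g_0$ for $\int hg$.

For example, take $\mathcal G=\mathcal P$ and $h=\phi$, so that the emission points themselves are observed. The ratios then span all bounded functions, and $\psi=\phi$ for every $f_0$. This recovers Kuruc's uniform efficiency theorem for planar imaging [7, thm. 4.1].

## 4. Discussion

The proof in [7] must produce submodels whose information bounds approach the variance of $\bar\psi$. To do so, it centers $\psi$, shows that the mean-zero part of $V$ lies in the closure of the image of the mean-zero functions on $D$, and approximates the centered function through simple functions. It then computes a Fisher information and the derivative of the functional, and carries the approximation error through the Cramér–Rao quotient.

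The linear coefficient in equation 3.3 involves an uncentered score, so the two arguments are related. Three features account for the difference in length.

1. After subtracting $\bar\psi$, the quantity being estimated is zero, and the normalizing factor $(1+t)^n$ has no effect. This removes the centering and the comparison of mean-zero subspaces.
2. Expectations along a mixture are polynomials. No information inequality or differentiation under the integral sign is required.
3. Each $f\in\mathcal P$ yields a linear equation, and such equations pass to the closed span by continuity. No least favorable direction has to be found or approximated.

The separate study of linear estimators through the adjoint of $R$ and its nullspace also becomes unnecessary, since equation 3.2 applies to them as to all others.

As in [7], the optimality is local: $\bar\psi$ is unbiased throughout $\mathcal P$, but the projection that defines it uses $f_0$. The theorem gives the exact variance bound at each $f_0$. It does not address attaining that bound when $f_0$ has to be estimated from the data.
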